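# OMITTED SUBGRADIENTS AND DIRECTIONALLY LIPSCHITZ BEHAVIOR

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Many functions met in optimization, value functions among them, are known at the outset only to be lower semicontinuous (l.s.c.). Clarke's generalized gradients are defined for all such functions, but the sum and chain rules for them call for some form of Lipschitz behavior [**3**, **12**]. One therefore wants to recognize that behavior from as little information about the subgradients as possible.

Let $E$ be a real Banach space and let $f:E\to(-\infty,+\infty]$ be l.s.c. and finite at $x$. Write $x'\to_f x$ when $x'\to x$ and $f(x')\to f(x)$. Following Rockafellar [**13**], the upper subderivative and the set of Clarke subgradients are

$$f^{\uparrow}(x;y)=\sup_{\epsilon>0}\ \limsup_{x'\to_f x,\ t\searrow0}\ \inf_{\|y'-y\|<\epsilon}\frac{f(x'+ty')-f(x')}{t},$$

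$$\partial f(x)=\{v^*\in E^*:\langle v^*,y\rangle\le f^{\uparrow}(x;y)\text{ for all }y\in E\}.$$

This set contains the set $\partial_Ff(x)$ of Fréchet subgradients, those $v^*$ for which $f(x+v)\ge f(x)+\langle v^*,v\rangle-o(\|v\|)$. The function $f$ is *directionally Lipschitz* at $x$ with respect to $y$ if

$$\limsup_{x'\to_f x,\ y'\to y,\ t\searrow0}\frac{f(x'+ty')-f(x')}{t}<\infty .$$

For $y=0$ this means that $f$ is locally Lipschitz at $x$. In finite dimensions the latter property can be read off at a single point.

THEOREM 1. [**11**] *If $E=\mathbf R^n$, then $f$ is locally Lipschitz at $x$ exactly when $\partial f(x)$ is nonempty and bounded.*

In a Banach space one has to use nearby points as well. For a neighborhood $X$ of $x$ and $\delta>0$ put

$$S(X,\delta)=\bigcup\{\partial f(x'):x'\in X,\ f(x')<f(x)+\delta\},$$

and define $S_F(X,\delta)$ in the same way from $\partial_Ff$. For a nonempty bounded set $Y\subset E$ put $\sigma_Y(v^*)=\sup_{y'\in Y}\langle v^*,y'\rangle$. Treiman's criterion is the following.

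THEOREM 2. [**17**, Theorem 6] *The function $f$ is directionally Lipschitz at $x$ with respect to $y$ if and only if $\sigma_Y$ is bounded above on $S(X,\delta)$ for some $X$, $\delta$ and some bounded neighborhood $Y$ of $y$.*

Zagrodny's mean value theorem [**19**] led to versions for smaller subdifferentials. See Thibault and Zagrodny [**15**] for the Lipschitz case and Thibault and Zlateva [**16**] for the directional case. Fréchet subgradients on Asplund spaces are treated in [**10**, Theorem 3.52]. Each of these criteria assumes a bound, and so excludes every large value of $\sigma_Y$ or of the norm.

We show that it is enough to exclude one sufficiently large value. Our main result, Theorem 7, contains the following alternative. For a bounded convex neighborhood $Y$ of $y$, either $f$ is directionally Lipschitz at $x$ with respect to $y$, or $\sigma_Y$ takes *every* sufficiently large value on each set $S(X,\delta)$. This holds for all l.s.c. functions on all Banach spaces, and it holds with $S_F$ on Asplund spaces. The directions near $y$ may also be tested one at a time, with no uniformity between them.

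The starting idea, touching the graph of $f$ from below by a cone, is an old one. It is familiar from viscosity solutions [**5**] and from the multidirectional mean value inequality of Clarke and Ledyaev [**4**]. In $\mathbf R^n$ the cone does touch, and this already gives a subgradient at the required level. In a Banach space it need not touch, and that argument gives only nearby levels. Connectedness of the range of the subdifferential would close the gap, and Veselý [**18**] proved it for convex functions on spaces with a Fréchet smooth norm. For nonconvex functions it fails. Deville and Hájek [**8**] constructed, on every separable infinite dimensional space, a function whose Gâteaux derivative is norm to weak* continuous and has an isolated point in its range.

The new step, taken in Section 2, is a variational principle that reaches the level exactly without compactness. Section 3 applies it to Lipschitz behavior. There we also show that in $\mathbf R^n$ it suffices to exclude unbounded connected sets of Clarke subgradients. Section 4 treats directionally Lipschitz behavior.

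**2. Subgradients at a prescribed level.** From now on $E$ is a real Banach space and $f:E\to(-\infty,+\infty]$ is l.s.c. Open and closed balls are written $B(x,\rho)$ and $\bar B(x,\rho)$. A *supergradient* of a concave function $u$ at $z$ is a $v^*$ with $u\le u(z)+\langle v^*,\cdot-z\rangle$.

THEOREM 3. *Let $f$ be bounded below, let $Y$ be a nonempty convex subset of $\bar B(0,1)$, and let $r,\epsilon>0$. Suppose that*

$$f(b)>f(a)+rt,\quad\text{where } t>0\text{ and } b\in a+tY.$$

*Then there are a point $z$ satisfying*

$$f(z)+r\|z-b\|<f(a)+rt+\epsilon\tag{2.1}$$

*and a concave Lipschitz function $u\le f$ with $u(z)=f(z)$, such that $\sigma_Y(v^*)=r$ for every supergradient $v^*$ of $u$ at $z$. In particular $\sigma_Y(v^*)=r$ for some $v^*\in\partial f(z)$.*

THEOREM 4. *If, in addition to the hypotheses of Theorem 3, $E$ is an Asplund space, then there are a point $z$ satisfying* (2.1) *and a $v^*\in\partial_Ff(z)$ with $\sigma_Y(v^*)=r$.*

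Both proofs use an infinite descent with summable perturbations, in the tradition of Bishop and Phelps [**1**] and Borwein and Preiss [**2**]. Here the descent stays in the region where a certain envelope lies strictly below $f$, and contact with $f$ occurs only in the limit. We first prepare what the two proofs have in common.

Ekeland's principle [**9**] will be used in this form: if $F$ is l.s.c., bounded below and finite at $e$, and $\lambda>0$, then there is a $w$ with

$$F(w)+\lambda\|w-e\|\le F(e)\quad\text{and}\quad F\ge F(w)-\lambda\|\cdot-w\|.$$

Put $c=f(a)+rt$. Since $f$ is l.s.c. and bounded below and $f(b)>c$, there is an $R\ge r$ with $\inf\,(f+R\|\cdot-b\|)>c$. Let $L=2R+2$ and define

$$h(w)=\inf_{v\in E}\{f(v)+L\|w-v\|\},\qquad g(w)=\inf_{s\ge0,\ y\in Y}\{h(w-sy)+rs\}.\tag{2.2}$$

These functions are $L$-Lipschitz, $\inf f\le g\le h\le f$, and $g(b)\le c$. Let $\mathcal M$ be the class of functions $\phi:E\to\mathbf R$ such that

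$$\phi(v+sy)\le\phi(v)+rs\qquad(v\in E,\ s\ge0,\ y\in Y).$$

Convexity of $Y$ gives $sY+s'Y=(s+s')Y$ for $s,s'\ge 0$, and so $g\in\mathcal M$.

Ekeland's principle yields a point $\bar w$ with

$$g(\bar w)+R\|\bar w-b\|\le c,\qquad g\ge g(\bar w)-R\|\cdot-\bar w\|.\tag{2.3}$$

As $L\ge R$, we have $h(\bar w)+R\|\bar w-b\|\ge\inf\,(f+R\|\cdot-b\|)>c$. Hence $\bar w$ belongs to the open set

$$W=\{w:g(w)<h(w),\ \ g(w)+r\|w-b\|<c+\epsilon/2\}.$$

LEMMA 1. (a) *If $0<4L\tau\le h(w)-g(w)$ and $\eta>0$, then $g(w-\tau y)<g(w)-r\tau+\eta$ for some $y\in Y$.*

(b) *If $h\ge h(z)-L'\|\cdot-z\|$ near $z$ for some $L'<L$, then $h(z)=f(z)$.*

*Proof.* (a) We may assume $\eta\le L\tau$. Choose $s\ge0$ and $y\in Y$ with $h(w-sy)+rs<g(w)+\eta$. Then $h(w)-Ls<g(w)+L\tau$, so $s>\tau$. Therefore

$$g(w-\tau y)\le h(w-sy)+r(s-\tau)<g(w)-r\tau+\eta .$$

(b) Let $f(v_n)+L\|z-v_n\|\to h(z)$. Suppose that $\|v_n-z\|\ge\rho>0$ along a subsequence, with $\rho$ so small that the assumed inequality holds on $\bar B(z,\rho)$. The point $v_n'$ of $[z,v_n]$ at distance $\rho$ from $z$ then satisfies

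$$h(z)-L'\rho\le h(v_n')\le f(v_n)+L\|z-v_n\|-L\rho\to h(z)-L\rho,$$

which is impossible. Thus $v_n\to z$, and $f(z)\le h(z)$ by lower semicontinuity. ∎

Fix $\epsilon_k=2^{-k-1}\min\{1,\epsilon/(6L)\}$ for $k\ge0$. A *descent* is a sequence built as follows. Start from any $w_0\in W$. Given $w_0,\dots,w_k$, at each of which $g<h$, put

$$\tau_k=\frac{h(w_k)-g(w_k)}{4L},\qquad \xi_k=\epsilon_k\min\{1,\tau_0,\dots,\tau_k\}.$$

Choose $\eta_k\in(0,\xi_k]$. Then choose $y_k\in Y$, by Lemma 1(a), and a point $w_{k+1}$, so that with $w_k'=w_k-\tau_ky_k$,

$$g(w_k')\le g(w_k)-r\tau_k+\eta_k,\qquad\|w_{k+1}-w_k'\|\le\xi_k.\tag{2.4}$$

Since $h-g$ is $2L$-Lipschitz and $\|w_{k+1}-w_k\|\le3\tau_k/2$, we again have $g<h$ at $w_{k+1}$. The construction can therefore be continued.

LEMMA 2. *In every descent $\sum\tau_k<\infty$, and $w_k$ converges to a point $z$ with*

$$g(z)=h(z),\qquad g(z)+r\|z-b\|<c+\epsilon .$$

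*Proof.* By (2.4),

$$g(w_{k+1})\le g(w_k)-r\tau_k+(L+1)\epsilon_k,\qquad\|w_{k+1}-w_k\|\le\tau_k+\epsilon_k.$$

As $g$ is bounded below, $\sum\tau_k<\infty$. So $w_k$ has a limit $z$, and $h(z)-g(z)=\lim4L\tau_k=0$. The same two inequalities give

$$g(w_{k+1})+r\|w_{k+1}-w_k\|\le g(w_k)+3L\epsilon_k.$$

Summing, $g(z)+r\|z-w_0\|\le g(w_0)+\epsilon/2$. Now use $w_0\in W$. ∎

*Proof of Theorem* 3. For a concave Lipschitz function $\phi\le g$ let

$$\hat\phi(v)=\sup_{s\ge0,\ y\in Y}\{\phi(v+sy)-rs\}.$$

This is the least member of $\mathcal M$ above $\phi$; in particular $\hat\phi\le g$. Every Lipschitz constant of $\phi$ is one of $\hat\phi$. Also $\hat\phi$ is concave, because the pairs $(sy,s)$ form a convex set.

We construct a descent together with concave functions $u_k\in\mathcal M$ such that

$$u_k\le g,\qquad u_k(w_k)=g(w_k),\qquad \operatorname{Lip}u_k\le R+\sum_{i<k}\epsilon_i.\tag{2.5}$$

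Take $w_0=\bar w$ and $u_0=\hat\phi$, where $\phi=g(\bar w)-R\|\cdot-\bar w\|$. Then (2.5) holds by (2.3).

At step $k$ take $\eta_k=\epsilon_k\xi_k$ and choose $y_k$ as in (2.4). Since $u_k\in\mathcal M$, we have $u_k(w_k')\ge g(w_k)-r\tau_k$. The nonnegative function $g-u_k$ is therefore at most $\eta_k$ at $w_k'$. Ekeland's principle with $\lambda=\epsilon_k$ gives a point $w_{k+1}$ within $\xi_k$ of $w_k'$ such that $c_k=(g-u_k)(w_{k+1})\in[0,\eta_k]$ and

$$\phi_k:=u_k+c_k-\epsilon_k\|\cdot-w_{k+1}\|\le g .$$

Put $u_{k+1}=\hat\phi_k$. Both $g$ and $u_k+c_k$ belong to $\mathcal M$, so

$$u_k+c_k-\epsilon_k\|\cdot-w_{k+1}\|\le u_{k+1}\le\min\{g,\ u_k+c_k\}.\tag{2.6}$$

Thus (2.5) holds for $k+1$.

Let $z$ be the limit of the descent. By (2.6) the $u_k$ converge, uniformly on bounded sets, to a concave $(R+1)$-Lipschitz function $u\in\mathcal M$. We have $u\le g\le h\le f$ and, by Lemma 2, $u(z)=g(z)=h(z)$. Since $R+1<L$, Lemma 1(b) gives $u(z)=f(z)$, and (2.1) follows from Lemma 2.

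Let $v^*$ be a supergradient of $u$ at $z$. For $y\in Y$,

$$u(z)\le u(z-y)+r\le u(z)-\langle v^*,y\rangle+r,$$

so $\sigma_Y(v^*)\le r$.

For the reverse inequality we show that the rise of $u_j$ along the $j$th step persists at all later points. Fix $j$, put $d=\tau_jy_j$, and for $k\ge j$ let

$$\Delta_k=u_k(w_k+d)-u_k(w_k),\qquad\Delta_k'=u_k(w_k'+d)-u_k(w_k').$$

From (2.4) and (2.5),

$$u_k(w_k')\le u_k(w_k)-r\tau_k+\eta_k.\tag{2.7}$$

As $w_j'+d=w_j$, this gives $\Delta_j'\ge r\tau_j-\eta_j$. Since $u_k\in\mathcal M$, we also have $u_k(w_k'+d)\ge u_k(w_k+d)-r\tau_k$. Together with (2.7) this gives

$$\Delta_k'\ge\Delta_k-\eta_k\qquad(k>j).$$

Finally, (2.6) and (2.4) give

$$\Delta_{k+1}\ge u_k(w_{k+1}+d)-u_k(w_{k+1})-\epsilon_k\tau_j\ge\Delta_k'-2L\xi_k-\epsilon_k\tau_j\qquad(k\ge j).$$

For $k\ge j$ we have $\eta_k\le\xi_k\le\epsilon_k\tau_j$. Adding the losses and passing to the limit,

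$$\tau_j\langle v^*,y_j\rangle\ge u(z+d)-u(z)\ge\tau_j\Big(r-(2L+2)\sum_{k\ge j}\epsilon_k\Big).$$

Divide by $\tau_j$ and let $j\to\infty$ to obtain $\sigma_Y(v^*)\ge r$.

The function $f-u$ has a minimum at $z$, and $-u$ is convex and Lipschitz. By the sum rule [**12**], $0\in\partial f(z)+\partial(-u)(z)$. Hence $\partial f(z)$ contains a supergradient of $u$ at $z$. ∎

*Proof of Theorem* 4. We first pass to a separable subspace. A family of closed separable subspaces is *rich* if every separable subspace lies in one of its members and the closed union of any increasing sequence of members is a member. The intersection of two rich families is rich [**6**, Proposition 2.1]. By a theorem of Cúth and Fabian [**6**, Theorem 3.1], there is a rich family of subspaces $Z$ with this property:

(A) Every Fréchet subgradient of $g|_Z$ at a point of $Z$ extends, with the same norm, to a Fréchet subgradient of $g$ at that point.

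The closed separable subspaces that contain $\bar w$, meet $Y$ and have the next property also form a rich family:

(B) For $w\in Z$, the value $g(w)$ in (2.2) is unchanged when $Y$ is replaced by $Y\cap Z$.

Indeed, both infima are $L$-Lipschitz in $w$, so (B) need only be checked on a dense set. It therefore passes to closed increasing unions. To enlarge a given subspace, adjoin countably many elements of $Y$ that suffice on a countable dense subset of it, repeat this countably often, and take the closed union.

Fix $Z$ in both families. By (B), for $w\in Z$ the vector $y$ in Lemma 1(a) can be taken in $Y\cap Z$.

The dual of $Z$ is separable. Hence $Z$ has a norm $|\cdot|$, of class $C^1$ away from $0$, with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$ [**7**, Chapter II]. The smooth variational principle [**7**, Section I.2] therefore holds on $Z$ in the following form.

(P) For all $\lambda,\xi>0$ there is an $\eta>0$ with this property. If $F$ is continuous on $Z$ and $F(e)\le\inf F+\eta$, then there is a $C^1$ function $\psi$, with $\psi$ and $\psi'$ bounded by $\lambda$, such that $F+\psi$ attains its minimum within $\xi$ of $e$.

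(The location of the minimum is obtained by first subtracting from $F$ a smooth bump of height $3\eta$ at $e$, supported in $\bar B(e,\xi)$.)

For $\alpha>0$ the function $\chi=R(|\cdot-\bar w|^2+\alpha^2)^{1/2}$ is $C^1$ and $2R$-Lipschitz on $Z$. By (2.3), $\bar w$ minimizes $g+\chi$ to within $R\alpha$. For small $\alpha$, (P) gives a $C^1$ function $\chi_0$ with $\|\chi_0'\|\le2R+\frac12$ such that $g+\chi_0$ attains its minimum over $Z$ at a point $w_0\in W$.

Suppose that $g+\chi_k$ attains its minimum over $Z$ at $w_k$. Choose $\eta_k\le\xi_k$ according to (P) with $\lambda=\epsilon_k$ and $\xi=\xi_k$, and choose $y_k\in Y\cap Z$ as in (2.4). Put $\tilde\chi_k=\chi_k(\cdot+\tau_ky_k)$. Since $g\in\mathcal M$, for $v\in Z$ we have

$$(g+\tilde\chi_k)(v)\ge(g+\chi_k)(v+\tau_ky_k)-r\tau_k\ge(g+\chi_k)(w_k)-r\tau_k\ge(g+\tilde\chi_k)(w_k')-\eta_k.$$

So (P) provides $\chi_{k+1}=\tilde\chi_k+\psi_k$ and a minimizer $w_{k+1}$ of $g+\chi_{k+1}$ within $\xi_k$ of $w_k'$. This defines a descent in $Z$. Let $z$ be its limit.

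The vectors $m_k=\sum_{i<k}\tau_iy_i$ converge by Lemma 2. The functions $\chi_k(\cdot-m_k)$ converge uniformly together with their derivatives, since $\sum\epsilon_k\le1$. Hence there is a $C^1$ function $\chi_\infty$ such that $\chi_k(v_k)\to\chi_\infty(v)$, and $\chi_k'(v_k)\to\chi_\infty'(v)$ in norm, whenever $v_k\to v$. It follows that $z$ minimizes $g+\chi_\infty$ on $Z$. The functionals $p_k=-\chi_k'(w_k)$ converge in norm to

$$p=-\chi_\infty'(z)\in\partial_F(g|_Z)(z),\qquad\|p\|\le2R+\tfrac32<L.$$

Fix $k$. For small $\tau>0$, Lemma 1(a) gives $y_\tau\in Y\cap Z$ with $g(w_k-\tau y_\tau)<g(w_k)-r\tau+\tau^2$. As $w_k$ is a minimizer,

$$r\tau-\tau^2<\chi_k(w_k-\tau y_\tau)-\chi_k(w_k)=\tau\langle p_k,y_\tau\rangle+o(\tau).$$

Thus $\sigma_{Y\cap Z}(p_k)\ge r$ for each $k$, and so $\sigma_{Y\cap Z}(p)\ge r$.

Extend $p$ by (A) to $v^*\in\partial_Fg(z)$ with $\|v^*\|<L$. Then $\sigma_Y(v^*)\ge r$, while $g\in\mathcal M$ gives $\sigma_Y(v^*)\le r$. Since $g\le h$ and $g(z)=h(z)$, we have $v^*\in\partial_Fh(z)$. Lemma 1(b) now gives $h(z)=f(z)$. Hence $v^*\in\partial_Ff(z)$, and (2.1) follows from Lemma 2. ∎

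It remains to localize these theorems. Let $f(x)$ be finite and let $X$ be a neighborhood of $x$. Put

$$\kappa(X)=\inf\Big\{\frac{f(x)-\inf_{\bar B(x,\rho)}f}{\rho}:\rho>0,\ \bar B(x,\rho)\subset X\Big\},$$

$$U(\beta)=\{a\in B(x,\beta):f(a)<f(x)+\beta\}.$$

Lower semicontinuity guarantees that $0\le\kappa(X)<\infty$.

LEMMA 3. *Let $\delta>0$ and $r>\kappa(X)$. There is a $\beta>0$ with the following property. If $Y$ is a nonempty convex subset of $\bar B(0,1)$ and $\sigma_Y$ omits the value $r$ on $S(X,\delta)$, then*

$$f(a+ty)\le f(a)+rt\qquad(a\in U(\beta),\ y\in Y,\ 0<t<\beta).\tag{2.8}$$

*If $E$ is Asplund, $S$ may be replaced by $S_F$.*

*Proof.* Choose $\bar B(x,\rho)\subset X$ and $m\in[0,r\rho)$ with $f\ge f(x)-m$ on this ball. Take $\beta>0$ with

$$(2+3r)\beta<\min\{r\rho-m,\ \delta\}.$$

Suppose that (2.8) fails, and put $b=a+ty$. Then $a,b\in B(x,2\beta)\subset B(x,\rho)$. Apply Theorem 3 or 4, with $\epsilon=\beta$, to the function equal to $f$ on $\bar B(x,\rho)$ and to $+\infty$ elsewhere. It has a subgradient $v^*$ with $\sigma_Y(v^*)=r$ at a point $z$ of the ball such that

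$$f(z)+r\|z-b\|<f(x)+(2+r)\beta .$$

Hence $f(z)<f(x)+\delta$ and $r\|z-x\|<m+(2+3r)\beta<r\rho$. So $z$ is interior to the ball and $v^*$ is a subgradient of $f$ itself. This contradicts the hypothesis. ∎

**3. The Lipschitz case.** When $Y$ is the unit ball, $\sigma_Y$ is the dual norm. Lemma 3 then says that a single omitted sphere gives a Lipschitz estimate, with its radius as the constant.

THEOREM 5. *Let $f(x)$ be finite, let $X$ be a neighborhood of $x$, and let $\delta>0$. If $r>\kappa(X)$ and no element of $S(X,\delta)$ has norm $r$, then $f$ is $r$-Lipschitz on a neighborhood of $x$. If $E$ is Asplund, $S$ may be replaced by $S_F$.*

*Proof.* By Lemma 3, $f(a')\le f(a)+r\|a'-a\|$ whenever $a\in U(\beta)$ and $\|a'-a\|<\beta$. Taking $a=x$ shows that $B(x,\beta/(2+r))\subset U(\beta)$. The inequality therefore applies to any two points of this ball. ∎

Let $\operatorname{lip}f(x)\in[0,\infty]$ be the infimum of the Lipschitz constants of $f$ on neighborhoods of $x$. The *slope* of $f$ at $x$ is

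$$|\nabla f|(x)=\limsup_{v\to x,\ v\ne x}\frac{(f(x)-f(v))^+}{\|v-x\|}.$$

Since $\kappa(X)\le|\nabla f|(x)$ for every $X$, Theorem 5 gives an intermediate value property.

COROLLARY 1. *Let $f(x)$ be finite. If $|\nabla f|(x)<r<\operatorname{lip}f(x)$, then each set $S(X,\delta)$ has an element of norm $r$. If $E$ is Asplund, so does each $S_F(X,\delta)$.*

Neither end of this interval can be moved outward. The function $\max\{v,2v\}$ on $\mathbf R$ has slope $1$ and Lipschitz modulus $2$ at $0$, and all its subgradients lie in $[1,2]$.

For Clarke subgradients in finite dimensions the shape of the omitted set does not matter. Any set whose complement has only bounded components will do.

THEOREM 6. *Let $E=\mathbf R^n$ and let $f(x)$ be finite. Then $f$ is locally Lipschitz at $x$ if and only if, for some $X$ and $\delta$, every connected subset of $S(X,\delta)$ is bounded.*

*Proof.* Only sufficiency needs proof, and we may take $X$ open. We use these facts about limiting subgradients [**14**, Chapters 8–10]. They are Clarke subgradients, and they exist at points where $f$ is locally Lipschitz. At a local minimum of $f+K\|\cdot-w\|$ there is one of norm at most $K$. A cluster point of limiting subgradients at points $v_k\to_f z$ is a limiting subgradient at $z$.

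Let $G$ be the open set of points $v\in X$ with $f(v)<f(x)+\delta$ at which $f$ is locally Lipschitz. On $G$ the map $\partial f$ is upper semicontinuous with nonempty compact convex values. The image of each component of $G$ is therefore connected, and hence bounded. If $v\in X\setminus G$ and $f(v)<f(x)+\delta$, then the convex set $\partial f(v)$ is bounded by hypothesis, so it is empty by Theorem 1.

Suppose that $x\notin G$. Choose $C=\bar B(x,\rho)\subset X$ on which $f\ge f(x)-1$, and put $K=8/\rho$. Let $z$ minimize $f+\frac K2\|\cdot-x\|$ over the compact set $C\setminus G$. Then $f(z)\le f(x)$, $\|z-x\|\le\rho/4$ and $\partial f(z)=\emptyset$. Put

$$P=\{v\in C\setminus\{z\}:f(v)+K\|v-z\|\le f(z)\}.$$

By the minimality of $z$ we have $P\subset G$. Points of $P$ lie within $\rho/8$ of $z$, so they are interior to $C$.

As $\partial f(z)$ is empty, $z$ is not a local minimum of $f+K\|\cdot-z\|$. So there are $w_k\in P$ with $w_k\to z$, and lower semicontinuity gives $w_k\to_f z$. Let $G_k$ be the component of $G$ containing $w_k$, and let $v_k$ minimize $f+K\|\cdot-w_k\|$ over $C\cap\bar G_k$. Then

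$$f(v_k)\le f(w_k)<f(z),\qquad f(v_k)+K\|v_k-z\|\le f(w_k)+K\|w_k-z\|\le f(z).$$

Thus $v_k\in P$, and so $v_k\in G\cap\bar G_k=G_k$. It is an unconstrained local minimum, and $f$ has a limiting subgradient of norm at most $K$ there.

Pass to a subsequence along which $v_k\to v$. Then $v\in P\cup\{z\}$. If $v=z$, then $v_k\to_f z$ and $\partial f(z)\ne\emptyset$. If $v\in P$, then for large $k$ the set $G_k$ is the component of $G$ containing $v$. The limiting subgradients at the points $w_k$ are then bounded, and again $\partial f(z)\ne\emptyset$. Both cases are contradictory, so $x\in G$. ∎

*Note.* We do not know whether Theorem 6 holds in infinite dimensions. There is no analogue of Theorem 5 for omitted values of the lower Hadamard derivative, which appears beside the subgradients in [**17**]. For the characteristic function of $(0,\infty)$ that derivative takes only the values $0$ and $+\infty$.

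**4. The directionally Lipschitz case.** We now come to the main result. A real function *omits arbitrarily large values* on a set if its image contains no interval $(c,\infty)$. Boundaries in $E^*$ are taken in the norm topology, and $B^*$ is the closed dual unit ball.

THEOREM 7. *Let $f$ be a* l.s.c. *function on a Banach space $E$, let $f(x)$ be finite, and let $y\in E$. The following are equivalent:*

(i) *$f$ is directionally Lipschitz at $x$ with respect to $y$;*

(ii) *for some neighborhood $X$ of $x$, some $\delta>0$ and some bounded convex neighborhood $Y$ of $y$, the function $\sigma_Y$ omits arbitrarily large values on $S(X,\delta)$;*

(iii) *for some $X$, $\delta$ and $r>\kappa(X)$ there is a weak\* closed convex set $D\supset rB^*$ whose boundary does not meet $S(X,\delta)$, and on which $\sigma_Y$ is bounded above for some bounded neighborhood $Y$ of $y$;*

(iv) *for each $y'$ in some neighborhood of $y$ there are $X$ and $\delta$, depending on $y'$, such that $\langle\cdot,y'\rangle$ omits arbitrarily large values on $S(X,\delta)$.*

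*If $E$ is Asplund, $S$ may be replaced by $S_F$ throughout.*

*Proof.* Theorem 2 and the inclusion $S_F\subset S$ show that (i) implies (ii) and (iv). We prove (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) and (iv) $\Rightarrow$ (i). The arguments are the same for $S$ and $S_F$.

(ii) $\Rightarrow$ (iii). Let $Y\subset\bar B(0,\lambda)$ with $\lambda>0$, and take an omitted value $c>\lambda\kappa(X)$. Put $D=\{\sigma_Y\le c\}$ and $r=c/\lambda$. Then $D$ is weak\* closed and convex and contains $rB^*$. Since $\sigma_Y$ is norm continuous, it equals $c$ on the boundary of $D$.

(iii) $\Rightarrow$ (i). Let

$$Y_1=\{v\in E:\langle v^*,v\rangle\le r\text{ for all }v^*\in D\}.\tag{4.1}$$

This is a convex subset of $\bar B(0,1)$ containing $0$, and $D=\{\sigma_{Y_1}\le r\}$ by the bipolar theorem. By positive homogeneity, every $v^*$ with $\sigma_{Y_1}(v^*)=r$ is a boundary point of $D$. So Lemma 3 applies to $Y_1$. Since $\sigma_Y$ is bounded above on $D$, we have $Y\subset\mu Y_1$ for some $\mu>0$. Hence

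$$f(a+ty')\le f(a)+r\mu t\qquad(a\in U(\beta),\ y'\in Y,\ 0<t<\beta/\mu),$$

which gives (i).

(iv) $\Rightarrow$ (i). We combine Lemma 3 with the usual category argument for uniform boundedness. Let

$$A_n=\{y'\in E:f(a+ty')\le f(a)+nt\ \text{ for all }a\in U(1/n),\ 0<t<1/n\}.$$

These sets increase with $n$, and they are closed because $f$ is l.s.c. Suppose that (iv) holds on $B(y,\rho)$. For $y'$ in this ball, Lemma 3 applied to the singleton $\{y'/(1+\|y'\|)\}$ shows that $y'$ lies in some $A_n$. By Baire's theorem some $A_n$ contains a ball $B(y_1,2\alpha)$ with $y_1\in B(y,\rho)$. After increasing $n$, it also contains $y_2=2y-y_1$.

Let $y'\in B(y,\alpha)$, so that $2y'-y_2\in A_n$. For $a\in U(1/(2n))$ and all $t>0$ below a bound depending only on $n$ and $\|y_2\|$, the point $a+\frac t2y_2$ lies in $U(1/n)$, and

$$f(a+ty')\le f\big(a+\tfrac t2y_2\big)+\tfrac{nt}2\le f(a)+nt .$$

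This proves (i). ∎

*Note.* The version with $S_F$ holds only in Asplund spaces, for a standard reason. Any other Banach space has an equivalent norm $|\cdot|$ that is nowhere Fréchet differentiable [**7**, Section I.5]. The function $-|\cdot|^{1/2}$ then has no Fréchet subgradients and is not Lipschitz near $0$.

The number $\beta$ in Lemma 3 does not depend on $Y$. As a result, a large convex set whose boundary is avoided contains all nearby subgradients, and the neighborhood does not depend on its shape.

COROLLARY 2. *Let $f(x)$ be finite, let $X$ be a neighborhood of $x$, and let $\delta>0$ and $r>\kappa(X)$. There is a $\beta>0$ such that every weak\* closed convex set $D\supset rB^*$ whose boundary does not meet $S(X,\delta)$ contains $S(B(x,\beta),\beta)$. If $E$ is Asplund, $S$ may be replaced by $S_F$.*

*Proof.* Take $\beta$ from Lemma 3 and $Y_1$ from (4.1). If $a\in U(\beta)$ and $a'\to_f a$, then eventually $a'\in U(\beta)$. So (2.8) gives $f^\uparrow(a;v)\le r$ for all $v\in Y_1$. Hence $\partial f(a)\subset\{\sigma_{Y_1}\le r\}=D$. ∎

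For Fréchet subgradients convexity of $D$ cannot be dropped. In $\mathbf R^n$, among closures of connected open sets containing $rB^*$, the conclusion holds for all $f$ only when the set is convex.

*Example.* Let $\Omega\supset rB^*$ be a connected open subset of Euclidean $\mathbf R^n$ whose closure $D$ is not convex. There are $p,q\in\Omega$, a point $m\in[p,q]$ and an $\epsilon>0$ with $\bar B(m,\epsilon)\cap D=\emptyset$.

Take a smooth path $\gamma:\mathbf R\to\Omega$ equal to $p$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and put

$$\ell_p(v)=\langle\gamma(\lambda\log\|v\|),v\rangle,\qquad \ell_p(0)=0.$$

This smooth function equals $\langle p,\cdot\rangle$ near $0$ and vanishes outside the unit ball. Its gradient stays within $\lambda\sup\|\gamma'\|$ of the path, and so lies in $\Omega$ for small $\lambda>0$. Construct $\ell_q$ in the same way, and choose $\rho<1$ such that both functions are linear on $B(0,\rho)$. Define

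$$\phi(v)=\begin{cases}\min\{\ell_p(v),\ \ell_q(v),\ \langle m,v\rangle+\epsilon(\|v\|-\rho/2)\}&\text{if }\|v\|<\rho,\\ \min\{\ell_p(v),\ \ell_q(v)\}&\text{otherwise.}\end{cases}$$

Since $\min\{\ell_p,\ell_q\}\le\langle m,\cdot\rangle$ on $B(0,\rho)$, the third term is inactive for $\|v\|>\rho/2$, and $\phi$ is Lipschitz. A Fréchet subgradient of a minimum is a Fréchet subgradient of each active term. All Fréchet subgradients of $\phi$ therefore lie in $\Omega\cup\bar B(m,\epsilon)$. Near $0$ only the third term is active, so $m\in\partial_F\phi(0)$.

For a unit vector $e$ let

$$f(v)=\sum_{k\ge1}8^{-k}\phi\big(8^k(v-2^{-k}e)\big).$$

The terms have disjoint supports, and $f$ is differentiable at $x=0$ with derivative $0$. So $\kappa(X)=0$ for every $X$. No Fréchet subgradient of $f$ lies on the boundary of $D$, yet every set $S_F(B(0,\beta),\beta)$ contains the point $m\notin D$.
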